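\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bu}{\mathbf{u}}
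\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bzer}{\mathbf{0}}
\newcommand{\bGam}{\mathbf{\Gamma}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\HtwoW}{\mathcal{H}_2(W)}
\newcommand{\IC}{\mathbb{C}}\newcommand{\IR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\real}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of the interpolatory optimality conditions for
frequency-weighted $\Htwo$ model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Breiten, Beattie and Gugercin showed that an optimal weighted-$\Htwo$ reduced
model of a MIMO system satisfies tangential Hermite interpolation conditions
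and a feedthrough condition, and that these are equivalent to matrix conditions
of Halevi. The systems are real, stable and of finite order, the input weight is
stable and rational with simple poles, and the reduced model has distinct poles.
We give a short, self-contained proof under the same hypotheses. Each set of
conditions is shown to hold exactly when the derivative of the squared error
vanishes, so the two sets never have to be compared. The interpolation
conditions come from one partial fraction expansion and Cauchy's formula, and
this part of the proof does not need the full-order system to be rational.
\end{abstract}

\begin{keyword}
$\Htwo$ model reduction \sep frequency weighting \sep tangential interpolation
\sep stationary points
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let a stable linear system with $m$ inputs, $p$ outputs and $n$ states be
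described by real matrices through
\begin{equation}\label{eq:fom}
\dot\bx(t)=\bA\bx(t)+\bB\bu(t),\qquad \by(t)=\bC\bx(t)+\bD\bu(t),
\end{equation}
and let $\bG(s)=\bC(s\bI-\bA)^{-1}\bB+\bD$ be its transfer function. When $n$ is
large, one would like to replace $\bG$ by a real, stable model
\begin{equation}\label{eq:rom}
\bG_r(s)=\bC_r(s\bI-\bA_r)^{-1}\bB_r+\bD_r,\qquad \bA_r\in\IR^{n_r\times n_r},
\end{equation}
with $n_r\ll n$. In controller reduction, and whenever the inputs have a known
spectrum, accuracy matters more at some frequencies than at others. An input
weight $\bW(s)$ records this, and leads to the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad \cJ=\|(\bG-\bG_r)\bW\|_{\Htwo}^2
\quad\text{over all such }\bG_r .
\end{equation}

Two sets of necessary conditions for \eqref{eq:problem} are known. Those of
Halevi \cite{Hal92} are matrix equations, and extend Wilson's conditions for the
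unweighted problem \cite{Wil70}. Those of Breiten, Beattie and Gugercin
\cite{BBG15} are interpolatory. They extend the unweighted conditions of
\cite{MeiL67,GAB08} and the weighted single-input, single-output conditions of
\cite{Ani13}. For a certain linear map $\fF$, they ask that $\fF[\bG_r]$ be a
bitangential Hermite interpolant of $\fF[\bG]$ at the reflected poles of
$\bG_r$, and that the two impulse responses agree at $t=0$ in certain
directions. The main result of \cite{BBG15} (Theorems 6--8 in the arXiv version)
says that, if $\bW$ has simple poles and $\bG_r$ has $n_r$ distinct poles, these
conditions are necessary for optimality and equivalent to Halevi's. Later work
quotes this result \cite{BG14,ZSAD21}, and we know of no other proof of the full
statement.

The proof in \cite{BBG15} represents the weighted inner product through $\fF$ by
means of a norm estimate, a residue calculation and a density argument. It then
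builds a state-space realization of $\fF[\bG]$, treats the feedthrough term with
principal value integrals, and obtains each condition from its own perturbation
argument. For the equivalence, Halevi's equations are solved one eigenvector at
a time and matched against the realization.

Two observations replace these steps. First, a partial fraction expansion shows
that $\fF[\bG]$ is a Cauchy integral. Each interpolatory condition, including
the one at $t=0$, then states that the error is orthogonal to an explicit
family of functions. Second, these functions span all first-order variations of
$\bG_r$, so the conditions \emph{characterize} the stationary points of $\cJ$.
Halevi's expressions are, up to constant factors, the partial derivatives of
$\cJ$, and the equivalence follows at once.

This plan comes from the unweighted theory. Van Dooren, Gallivan and Absil
\cite{VGA08} relate both Wilson's conditions and tangential interpolation to the
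gradient of the error. Mlinari\'c, Beattie, Drma\v{c} and Gugercin
\cite[Section 6]{MBDG23}, following Meier and Luenberger, identify interpolation
with orthogonality to the tangent space. Cauchy's formula is used to turn
stationarity into interpolation in \cite{MG22}, and general reproducing kernels
are used in \cite{DAKV26}. The Gramian calculation in Lemma~\ref{lem:gradient}
is the classical one of \cite{Wil70}; for weighted versions see
\cite{Hal92,ZSAD21}. Our contribution is the direct proof of
Lemma~\ref{lem:cauchy}, which lets this plan carry over to a weight and a free
feedthrough term. No result of these papers is assumed below.

Section~\ref{sec:weighted} derives the interpolatory conditions.
Section~\ref{sec:halevi} states Halevi's conditions and proves the equivalence,
and Section~\ref{sec:conc} concludes.

\section{Best approximation in a weighted-$\Htwo$ norm}\label{sec:weighted}

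We write $\Htwo$ for the Hardy space of matrix-valued functions on the open right
half-plane, with
$\|\bU\|_{\Htwo}^2=\frac1{2\pi}\int_{\IR}\|\bU(\imath\omega)\|_F^2\dd\omega$.
Every $\bU\in\Htwo$ satisfies Cauchy's formula \cite[Chapter 11]{Dur70}:
\begin{equation}\label{eq:cauchy}
\bU(\sigma)=\frac1{2\pi}\int_{\IR}
\frac{\bU(\imath\omega)}{\sigma-\imath\omega}\dd\omega,\qquad \real\sigma>0.
\end{equation}
As in \cite{BBG15}, the weight is an $m\times m_w$ function
\begin{equation}\label{eq:weight}
\bW(s)=\bC_w(s\bI-\bA_w)^{-1}\bB_w+\bD_w
=\sum_{k=1}^{n_w}\frac{\be_k\bff_k^T}{s-\gamma_k}+\bD_w,
\end{equation}
where the four matrices are real and the eigenvalues $\gamma_k$ of $\bA_w$ have
negative real parts. Let the columns of $\bN$ be a real basis of
$\Ker(\bD_w^T)$. Then $\bN^T\bW$ is strictly proper, so it lies in $\Htwo$. If the
kernel is trivial, all terms containing $\bN$ are to be omitted.

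The space $\HtwoW$ consists of the $p\times m$ functions $\bG$, analytic in the
right half-plane, for which $\bG\bW\in\Htwo$. On it we use the symmetric, complex
\emph{bilinear} form
\[
\langle\bG,\bH\rangle_W=\frac1{2\pi}\int_{\IR}
\tr\big((\bG\bW)(\imath\omega)\,(\bH\bW)(-\imath\omega)^T\big)\dd\omega .
\]
If $\bG$ is real, meaning that $\bG(\bar s)=\overline{\bG(s)}$, then
$\langle\bG,\bG\rangle_W=\|\bG\bW\|_{\Htwo}^2$. The linear map introduced in
\cite{BBG15} is
\begin{equation}\label{eq:F}
\fF[\bG](s)=\bG(s)\bW(s)\bW(-s)^T
+\sum_{k=1}^{n_w}\bG(-\gamma_k)\bW(-\gamma_k)\frac{\bff_k\be_k^T}{s+\gamma_k}.
\end{equation}
Its derivative with respect to $s$ is denoted by $\fF'[\bG]$.

\begin{lemma}\label{lem:cauchy}
Let $\bG\in\HtwoW$, $\bc\in\IC^p$, $\bb\in\IC^m$, $\bn\in\Ker(\bD_w^T)$ and
$\real\lambda<0$. Then $\fF[\bG]$ is the Laplace transform of a function
$\bF\in L^2(0,\infty)$, its impulse response, and $\bF(t)\bn$ is continuous up to
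$t=0$. Moreover,
\begin{align*}
\Big\langle\bG,\frac{\bc\bb^T}{s-\lambda}\Big\rangle_W
&=\bc^T\fF[\bG](-\lambda)\,\bb,\\
\Big\langle\bG,\frac{\bc\bb^T}{(s-\lambda)^2}\Big\rangle_W
&=-\bc^T\fF'[\bG](-\lambda)\,\bb,\\
\langle\bG,\bc\bn^T\rangle_W&=\bc^T\bF(0)\bn .
\end{align*}
\end{lemma}

\begin{proof}
Let $\real\sigma>0$, with $\sigma\ne-\gamma_k$ for all $k$. Partial fractions in
$z$ give
\[
\frac{\bW(-z)^T}{\sigma-z}=\frac{\bW(-\sigma)^T}{\sigma-z}
+\sum_{k=1}^{n_w}\frac1{-\gamma_k-z}\,\frac{\bff_k\be_k^T}{\sigma+\gamma_k}.
\]
Multiply on the left by $(\bG\bW)(z)$, put $z=\imath\omega$ and integrate. By
\eqref{eq:cauchy}, applied to $\bG\bW$ at $\sigma$ and at each $-\gamma_k$, the
right side becomes \eqref{eq:F}. Thus
\begin{equation}\label{eq:Fint}
\fF[\bG](\sigma)=\frac1{2\pi}\int_{\IR}
\frac{\bPhi(\omega)}{\sigma-\imath\omega}\dd\omega,
\qquad \bPhi(\omega)=(\bG\bW)(\imath\omega)\,\bW(-\imath\omega)^T .
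\end{equation}
Since $\bPhi\in L^2$, the integral is analytic for $\real\sigma>0$. So the
singularities of \eqref{eq:F} at the points $-\gamma_k$ are removable, and
\eqref{eq:Fint} holds there too. The first two identities are \eqref{eq:Fint} and
its derivative at $\sigma=-\lambda$, multiplied by $\bc^T$ and $\bb$.

By Plancherel's theorem, \eqref{eq:Fint} equals
$\int_0^\infty e^{-\sigma t}\bF(t)\dd t$, where $\bF$ is the inverse Fourier
transform of $\bPhi$. Since $\bn^T\bW\in\Htwo$, the function $\bPhi\bn$ is a
product of two $L^2$ functions and is integrable. Hence $\bF(t)\bn$ is continuous
and $\bF(0)\bn=\frac1{2\pi}\int_{\IR}\bPhi(\omega)\bn\dd\omega$, which is the
third identity.
\end{proof}

\subsection{The interpolatory conditions}

A stable model \eqref{eq:rom} lies in $\HtwoW$ exactly when $\bD_r\bD_w=\bzer$,
that is, when $\bD_r=\bM\bN^T$ for some $\bM$. The feasible models in
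\eqref{eq:problem} are therefore parametrized by the open set of real quadruples
$(\bA_r,\bB_r,\bC_r,\bM)$ with $\bA_r$ stable.

Put $\bR(s)=(s\bI-\bA_r)^{-1}$. This function is bounded on the right half-plane
and lies in $\Htwo$, so the Neumann series gives
$(s\bI-\bA_r-\delta\bA_r)^{-1}=\bR+\bR\,\delta\bA_r\bR+O(\|\delta\bA_r\|^2)$ in
$\Htwo$. As $\bW$ is bounded and $\bN^T\bW\in\Htwo$, it follows that $\cJ$ is a
differentiable function of the quadruple for every real $\bG\in\HtwoW$. Its
derivative in the direction $(\delta\bA_r,\delta\bB_r,\delta\bC_r,\delta\bM)$ is
\begin{equation}\label{eq:variation}
\begin{aligned}
\delta\cJ&=-2\,\langle\bG-\bG_r,\delta\bG_r\rangle_W,\quad\text{where}\\
\delta\bG_r&=\delta\bC_r\bR\bB_r+\bC_r\bR\,\delta\bB_r
+\bC_r\bR\,\delta\bA_r\bR\bB_r+\delta\bM\,\bN^T .
\end{aligned}
\end{equation}
We call the model \emph{stationary} if $\delta\cJ=0$ in every real direction.
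Every local or global minimizer is stationary.

\begin{theorem}\label{thm:interp}
Let $\bW$ be as in \eqref{eq:weight}, and let $\bG\in\HtwoW$ be real, but not
necessarily rational. Let $\bG_r\in\HtwoW$ be a real, stable model \eqref{eq:rom}
with $n_r$ distinct poles,
\[
\bG_r(s)=\sum_{k=1}^{n_r}\frac{\bc_k\bb_k^T}{s-\lambda_k}+\bD_r ,
\]
and let $\bF$ and $\bF_r$ be the impulse responses of $\fF[\bG]$ and
$\fF[\bG_r]$. Then $\bG_r$ is stationary if and only if, for $k=1,\dots,n_r$ and
all $\bn\in\Ker(\bD_w^T)$,
\begin{subequations}\label{eq:interp}
\begin{align}
\fF[\bG](-\lambda_k)\bb_k&=\fF[\bG_r](-\lambda_k)\bb_k,\label{eq:interp-a}\\
\bc_k^T\fF[\bG](-\lambda_k)&=\bc_k^T\fF[\bG_r](-\lambda_k),\label{eq:interp-b}\\
\bc_k^T\fF'[\bG](-\lambda_k)\bb_k&=\bc_k^T\fF'[\bG_r](-\lambda_k)\bb_k,
\label{eq:interp-c}\\
\bF(0)\bn&=\bF_r(0)\bn.\label{eq:interp-d}
\end{align}
\end{subequations}
In particular, \eqref{eq:interp} holds if $\bG_r$ is a local or global solution
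of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
The expression $\langle\bG-\bG_r,\delta\bG_r\rangle_W$ is complex linear in the
direction. It therefore vanishes for all real directions if and only if it
vanishes for all complex ones.

Choose $\bT$ with $\bT^{-1}\bA_r\bT=\mathrm{diag}(\lambda_k)$. A rank-one residue
determines its two factors up to reciprocal scalars. So, after scaling the
columns of $\bT$, the matrix $\bC_r\bR\bT$ has columns $\bc_k/(s-\lambda_k)$ and
$\bT^{-1}\bR\bB_r$ has rows $\bb_k^T/(s-\lambda_k)$. In \eqref{eq:variation}, the
matrices $\delta\bC_r\bT$, $\bT^{-1}\delta\bB_r$, $\bT^{-1}\delta\bA_r\bT$ and
$\delta\bM$ are arbitrary. Hence $\delta\bG_r$ ranges over the complex span of
\begin{equation}\label{eq:span}
\frac{\bg\bb_k^T}{s-\lambda_k},\qquad
\frac{\bc_k\bh^T}{s-\lambda_k},\qquad
\frac{\bc_j\bb_k^T}{(s-\lambda_j)(s-\lambda_k)},\qquad
\bg\bn^T,
\end{equation}
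where $\bg\in\IC^p$, $\bh\in\IC^m$, $\bn\in\Ker(\bD_w^T)$ and $1\le j,k\le n_r$.
Only $j=k$ is needed in the third family, because for $j\ne k$
\[
\frac{\bc_j\bb_k^T}{(s-\lambda_j)(s-\lambda_k)}
=\frac1{\lambda_j-\lambda_k}
\Big(\frac{\bc_j\bb_k^T}{s-\lambda_j}-\frac{\bc_j\bb_k^T}{s-\lambda_k}\Big)
\]
lies in the span of the first two. By Lemma~\ref{lem:cauchy}, applied to
$\bG-\bG_r$, the functional $\langle\bG-\bG_r,\cdot\,\rangle_W$ vanishes on the
four resulting families exactly when \eqref{eq:interp-a}, \eqref{eq:interp-b},
\eqref{eq:interp-c} and \eqref{eq:interp-d} hold, respectively.
\end{proof}

If the feedthrough term is prescribed, for instance as $\bD_r=\bzer$, then
$\delta\bM=\bzer$ and the same proof characterizes stationarity by
\eqref{eq:interp-a}--\eqref{eq:interp-c}.

\section{Halevi's conditions}\label{sec:halevi}

From now on $\bG\in\HtwoW$ is the finite-order system \eqref{eq:fom}, so that
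$\bA$ is stable and $\bD\bD_w=\bzer$. We state the conditions of \cite{Hal92} in
the form used in \cite{BBG15}. Define $\bP_w$ and $\bZ$ by
\begin{equation}\label{eq:PwZ}
\begin{aligned}
\bA_w\bP_w+\bP_w\bA_w^T+\bB_w\bB_w^T&=\bzer,\\
\bA\bZ+\bZ\bA_w^T+\bB(\bC_w\bP_w+\bD_w\bB_w^T)&=\bzer,
\end{aligned}
\end{equation}
and abbreviate $\bK=[\,\bzer\;\;\bC_w\,]$, $\cC=[\,\bC\;\;\bD\bC_w\,]$,
\[
\cA=\begin{bmatrix}\bA&\bB\bC_w\\\bzer&\bA_w\end{bmatrix},\qquad
\cB=\begin{bmatrix}\bZ\bC_w^T+\bB\bD_w\bD_w^T\\
\bP_w\bC_w^T+\bB_w\bD_w^T\end{bmatrix}.
\]
For a feasible reduced model, define $\bX$, $\bP_r$, $\bQ_r$ and $\bY$ by
\begin{subequations}\label{eq:sylv}
\begin{align}
\cA\bX+\bX\bA_r^T+\cB\bB_r^T&=\bzer,\label{eq:X}\\
\bA_r\bP_r+\bP_r\bA_r^T+\bB_r\bK\bX+(\bX^T\bK^T+\bB_r\bD_w\bD_w^T)\bB_r^T
&=\bzer,\label{eq:Pr}\\
\bA_r^T\bQ_r+\bQ_r\bA_r+\bC_r^T\bC_r&=\bzer,\label{eq:Qr}\\
\cA^T\bY+\bY\bA_r+\bK^T\bB_r^T\bQ_r-(\cC-\bD_r\bK)^T\bC_r&=\bzer.\label{eq:Y}
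\end{align}
\end{subequations}
Taken in order, \eqref{eq:PwZ} and \eqref{eq:sylv} are Sylvester equations with
stable coefficients, so each has exactly one solution. \emph{Halevi's conditions}
require the following four matrices to vanish:
\begin{equation}\label{eq:halevi}
\begin{aligned}
\bGam_A&=\bY^T\bX+\bQ_r\bP_r,\\
\bGam_B&=\bY^T\cB+\bQ_r(\bX^T\bK^T+\bB_r\bD_w\bD_w^T),\\
\bGam_C&=(\cC-\bD_r\bK)\bX-\bC_r\bP_r,\\
\bGam_D&=\big(\bC\bZ\bC_w^T+(\bD-\bD_r)\bC_w\bP_w\bC_w^T-\bC_r\bX^T\bK^T\big)\bN .
\end{aligned}
\end{equation}

\subsection{Equivalence with the interpolatory conditions}

We compute $\delta\cJ$ a second time, now by Wilson's method.

\begin{lemma}\label{lem:gradient}
At every feasible reduced model and in every real direction,
\[
\tfrac12\,\delta\cJ=\tr(\delta\bA_r\bGam_A^T)+\tr(\delta\bB_r\bGam_B^T)
-\tr(\delta\bC_r\bGam_C^T)-\tr(\delta\bM\,\bGam_D^T).
\]
\end{lemma}

\begin{proof}
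Feeding the output of $\bW$ into both $\bG$ and $\bG_r$ shows that
$(\bG-\bG_r)\bW=\bC_e(s\bI-\bA_e)^{-1}\bB_e$, where
$\bC_e=[\,\cC-\bD_r\bK\;\;\;{-\bC_r}\,]$ and
\[
\bA_e=\begin{bmatrix}\cA&\bzer\\\bB_r\bK&\bA_r\end{bmatrix},\qquad
\bB_e=\begin{bmatrix}\bB_0\\\bB_r\bD_w\end{bmatrix},\qquad
\bB_0=\begin{bmatrix}\bB\bD_w\\\bB_w\end{bmatrix}.
\]
The Gramians of this stable system are the unique, symmetric solutions of
\begin{equation}\label{eq:lyap}
\bA_e\bP_e+\bP_e\bA_e^T+\bB_e\bB_e^T=\bzer,\qquad
\bA_e^T\bQ_e+\bQ_e\bA_e+\bC_e^T\bC_e=\bzer .
\end{equation}
The leading block $\bP$ of $\bP_e$ solves $\cA\bP+\bP\cA^T+\bB_0\bB_0^T=\bzer$. The
last block column of this equation is \eqref{eq:PwZ}, so
\[
\bP\bK^T=\begin{bmatrix}\bZ\bC_w^T\\\bP_w\bC_w^T\end{bmatrix}
\qquad\text{and}\qquad \cB=\bP\bK^T+\bB_0\bD_w^T .
\]
The last block columns of the two equations \eqref{eq:lyap} are then
\eqref{eq:X}, \eqref{eq:Pr} and \eqref{eq:Y}, \eqref{eq:Qr}. Therefore
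\[
\bP_e=\begin{bmatrix}\bP&\bX\\\bX^T&\bP_r\end{bmatrix},\qquad
\bQ_e=\begin{bmatrix}*&\bY\\\bY^T&\bQ_r\end{bmatrix}.
\]

Since $\bP_e=\int_0^\infty e^{t\bA_e}\bB_e\bB_e^Te^{t\bA_e^T}\dd t$, Plancherel's
theorem gives $\cJ=\tr(\bC_e\bP_e\bC_e^T)$. By the second equation in
\eqref{eq:lyap},
$\tr(\bC_e\,\delta\bP_e\bC_e^T)
=-\tr\big((\bA_e\,\delta\bP_e+\delta\bP_e\bA_e^T)\bQ_e\big)$.
Inserting the derivative of the first equation, we obtain
\begin{equation}\label{eq:dJ}
\tfrac12\,\delta\cJ=\tr\big((\delta\bA_e\bP_e+\delta\bB_e\bB_e^T)\bQ_e\big)
+\tr\big(\delta\bC_e(\bC_e\bP_e)^T\big).
\end{equation}
The first block row of $\delta\bA_e\bP_e+\delta\bB_e\bB_e^T$ is zero, and the
second is
\[
\delta\bA_r\,[\,\bX^T\;\;\;\bP_r\,]
+\delta\bB_r\,[\,\cB^T\;\;\;\bK\bX+\bD_w\bD_w^T\bB_r^T\,].
\]
Its product with the last block column of $\bQ_e$ is
$\delta\bA_r\bGam_A^T+\delta\bB_r\bGam_B^T$, which gives the first two terms of
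the lemma. The other two come from the last trace in \eqref{eq:dJ}, because
\[
\delta\bC_e=-[\,\delta\bM\,\bN^T\bK\;\;\;\delta\bC_r\,],\qquad
\bC_e\bP_e\begin{bmatrix}\bK^T\bN&\bzer\\\bzer&\bI\end{bmatrix}
=[\,\bGam_D\;\;\;\bGam_C\,].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $\bW$ be as in \eqref{eq:weight}. Let $\bG,\bG_r\in\HtwoW$ be the real, stable
systems \eqref{eq:fom} and \eqref{eq:rom}, and suppose that $\bG_r$ has $n_r$
distinct poles. Then the interpolatory conditions \eqref{eq:interp} hold if and
only if Halevi's four matrices \eqref{eq:halevi} vanish.
\end{theorem}

\begin{proof}
Each statement holds exactly when $\bG_r$ is stationary, the first by
Theorem~\ref{thm:interp} and the second by Lemma~\ref{lem:gradient}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For a reduced model with distinct poles, the interpolatory conditions and
Halevi's conditions are two ways of writing $\delta\cJ=0$.
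Theorem~\ref{thm:interp} contains Theorems 6 and 7 of \cite{BBG15}, and
Theorem~\ref{thm:equiv} is Theorem 8 there. The necessity of Halevi's conditions,
which \cite{BBG15} quotes, is proved along the way. The state-space realization
of $\fF[\bG]$ remains the basis of the algorithm in \cite{BBG15}, which we have
not discussed, but the optimality theory does not need it. Finally, the simple
poles of $\bW$ were used only to pass from \eqref{eq:F} to \eqref{eq:Fint}. If
\eqref{eq:Fint} is taken as the definition of $\fF$, both theorems hold, with the
same proofs, for every real, stable, proper rational weight.

\end{document}
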